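# A short proof of Δ-convergence for a proximal point algorithm with three nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uddin, Garodia and Khan studied a proximal point algorithm for a proper, convex, lower semi-continuous function and three nonexpansive mappings in a complete CAT(0) space. They showed that any sequence it generates Δ-converges to a common fixed point minimizing the function, provided such a point exists, the step sizes stay away from 0, and the averaging weights stay away from 0 and 1. We give a short proof that uses only completeness and the CAT(0) inequality. Their three criteria for strong convergence follow in a few lines each.

## 1. Introduction

Many problems of nonlinear analysis ask for a minimizer of a convex function that also satisfies fixed point constraints. The basic tool for the minimization is the proximal point algorithm of Martinet [12] and Rockafellar [13]. In a Hilbert space it converges weakly when a minimizer exists and the step sizes stay away from zero. Güler [10] showed that norm convergence can fail.

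Bačák [2] carried the algorithm over to complete CAT(0) spaces, and Cholamjiak, Abdou and Cho [6] combined it there with fixed point iterations. Uddin, Garodia and Khan [15] then coupled it with a three-mapping version of the scheme of Thakur, Thakur and Postolache [14]. Their main result, restated as Theorem 3.1 below, is the Δ-convergence of this process. Their proof establishes a succession of separate limits. It then combines the nonexpansiveness of resolvents, the resolvent identity, the existence of Δ-convergent subsequences and the demiclosedness principle.

The shortest earlier route to such results that we know is the general theorem of Khatibzadeh and Mohebbi [11, Theorem 2.1]; see also [16] for products of a fixed finite family of mappings. That theorem rests on Δ-convergent subsequences and an Opial lemma. To apply it here, one must still prove that the composite steps form a strongly quasi-nonexpansive, demiclosed sequence of mappings. For the proximal step this is done in [11, Lemmas 3.9 and 3.11], using quasi-linearization and the Δ-lower semi-continuity of convex functions.

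The proof below needs none of these tools. One telescoping inequality shows that all points computed in one step approach each other. We then take the asymptotic center $u$ of an arbitrary subsequence and compare it with four points: a constrained proximal point of $u$, and the images of $u$ under the three mappings. None has a larger asymptotic radius, so each equals $u$. The only preliminary result is an elementary minimization lemma, which we prove.

Several ingredients are known. Lemma 2.1 is standard (see [3, Proposition 2.2.17]), and keeping the function value in the telescoping inequality follows Bačák [2]. The fixed point property of asymptotic centers goes back to Edelstein [9]. Centers of subsequences are compared directly with the center of the whole sequence in [8] and [1, Theorem 4.1]. Our proximal comparison extends the usual projection argument showing that a closed convex set contains the centers of its bounded sequences (see [7]). The contribution of this note is to arrange these ideas so that the other tools listed above become unnecessary.

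## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space [5]. For $t\in[0,1]$, we write $(1-t)x\oplus ty$ for the point of the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. Among geodesic spaces, the CAT(0) spaces are characterized by the inequality
$$
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}
$$
Convexity of sets and functions is understood along geodesics. A function is *proper* if it is not identically $+\infty$.

**Definition 2.1.** A mapping $T:C\to C$, where $C\subset X$, is *nonexpansive* if it is 1-Lipschitz. We write $F(T)$ for its fixed point set.

**Definition 2.2.** The *radius function* of a bounded sequence $\{x_n\}$ is $r(y)=\limsup_n d(y,x_n)$. A minimizer of $r$ over $X$ is an *asymptotic center*. The sequence *Δ-converges* to $x$ if every subsequence has $x$ as its unique asymptotic center.

**Lemma 2.1.** *Let $\varphi:X\to[0,\infty]$ be proper and lower semi-continuous, and suppose that*
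$$
\varphi((1-t)x\oplus ty)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y)
$$
*for all $x,y\in X$ and $t\in(0,1)$. Then there is $u\in X$ such that $\varphi(u)+d^2(u,y)\le\varphi(y)$ for all $y\in X$.*

*Proof.* Put $m=\inf\varphi$. The left side of the hypothesis is at least $m$, so
$$
d^2(x,y)\le\frac{\varphi(x)-m}{t}+\frac{\varphi(y)-m}{1-t}.
$$
With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $u$ satisfies $\varphi(u)=m$ by lower semi-continuity. Now take $x=u$ and let $t\to0$. ∎

By (2.1), the lemma applies in the following two cases.

*Proximal points.* Let $g:X\to[0,\infty]$ be proper, convex and lower semi-continuous, and let $x\in X$. Then $\varphi=g+d^2(\cdot,x)$ has a unique minimizer $v$, and
$$
g(v)+d^2(v,x)+d^2(v,y)\le g(y)+d^2(y,x)\qquad(y\in X). \tag{2.2}
$$
When $g=2\mu f$ with $\mu>0$, the point $v$ is denoted by $J_\mu x$, and $J_\mu$ is the *resolvent* of $f$.

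*Asymptotic centers.* The radius function $r$ of a bounded sequence is 1-Lipschitz. Taking upper limits in (2.1) shows that $\varphi=r^2$ satisfies the hypothesis of the lemma. Hence there is exactly one asymptotic center $u$, and
$$
r(v)\le r(u)\quad\Longrightarrow\quad v=u. \tag{2.3}
$$

## 3. Main Results

We work under the hypotheses of [15].

**(H)** The set $C\subset X$ is nonempty, closed and convex. The mappings $T_1,T_2,T_3:C\to C$ are nonexpansive. The function $f:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, and
$$
\omega:=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname*{argmin}_X f\ne\emptyset .
$$
The parameters satisfy $0<a\le\alpha_n,\beta_n,\gamma_n\le b<1$ and $\lambda_n\ge\lambda>0$. The sequence $\{x_n\}$ is generated by
$$
\begin{aligned}
w_n&=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\Big],\\
z_n&=(1-\gamma_n)w_n\oplus\gamma_nT_1w_n,\\
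y_n&=(1-\beta_n)z_n\oplus\beta_nT_2z_n,\\
x_{n+1}&=(1-\alpha_n)T_2z_n\oplus\alpha_nT_3y_n .
\end{aligned}\tag{3.1}
$$

As in [15], the expression $T_1w_n$ presupposes that $w_n\in C$; see Remark 3.1. Subtracting a constant from $f$ changes neither (3.1) nor $\omega$, so we assume that $\min f=0$.

**Lemma 3.1.** *Under (H), the following hold.*

1. *For each $p\in\omega$, the sequence $d(x_n,p)$ is nonincreasing.*
2. *We have $f(w_n)\to0$, and the distance from $x_n$ to each of $w_n$, $T_1w_n$, $z_n$, $T_2z_n$, $y_n$, $T_3y_n$ tends to $0$.*

*Proof.* Fix $p\in\omega$, and put $h=d^2(\cdot,p)$ and $\kappa=a(1-b)$. Note that $h(T_ix)\le h(x)$ for $x\in C$. Apply (2.2) with $g=2\lambda_nf$, $x=x_n$, $y=p$ to the first line of (3.1), and apply (2.1) to the other three lines:
$$
\begin{aligned}
h(w_n)&\le h(x_n)-2\lambda f(w_n)-d^2(x_n,w_n),\\
h(z_n)&\le h(w_n)-\kappa\,d^2(w_n,T_1w_n),\\
h(y_n)&\le h(z_n)-\kappa\,d^2(z_n,T_2z_n),\\
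h(x_{n+1})&\le(1-\alpha_n)h(z_n)+\alpha_nh(y_n)-\kappa\,d^2(T_2z_n,T_3y_n).
\end{aligned}
$$
Add these with weights $1,1,\alpha_n,1$ and use $\alpha_n\ge a$. The result is
$$
h(x_{n+1})+E_n\le h(x_n), \tag{3.2}
$$
where
$$
E_n=2\lambda f(w_n)+d^2(x_n,w_n)+\kappa\big[d^2(w_n,T_1w_n)+a\,d^2(z_n,T_2z_n)+d^2(T_2z_n,T_3y_n)\big].
$$
All five terms of $E_n$ are nonnegative, which proves (1). Also $\sum_nE_n\le h(x_1)$, so each term tends to $0$. Since $z_n\in[w_n,T_1w_n]$ and $y_n\in[z_n,T_2z_n]$, the triangle inequality gives (2). ∎

**Theorem 3.1** ([15, Theorem 3.1]). *Under (H), the sequence $\{x_n\}$ Δ-converges to a point $x^*\in\omega$.*

*Proof.* The sequence is bounded by Lemma 3.1(1). Let $R$ be its radius function and $x^*$ its asymptotic center. Fix any subsequence, with radius function $r$ and asymptotic center $u$. All upper limits below are taken along its indices. By Lemma 3.1(2), we may compute $r$ from any of the six sequences listed there in place of $\{x_n\}$.

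*The point $u$ lies in $C$ and minimizes $f$.* Let $g$ equal $f$ on $C$ and $+\infty$ elsewhere. This function is convex and lower semi-continuous, and it is proper because it vanishes on $\omega$. Let $v\in C$ minimize $g+d^2(\cdot,u)$. Inequality (2.2) with $x=u$ and $y=w_n$ gives
$$
f(v)+d^2(v,w_n)\le f(w_n)+d^2(u,w_n).
$$
Taking upper limits, we get $f(v)+r(v)^2\le r(u)^2$. Since $f\ge0$, (2.3) yields $v=u$. Thus $u\in C$ and $f(u)=0$.

*The point $u$ is fixed by each $T_i$.* We have
$$
r(T_1u)=\limsup d(T_1u,T_1w_n)\le\limsup d(u,w_n)=r(u),
$$
so $T_1u=u$ by (2.3). The same line with $(T_2,z_n)$ and $(T_3,y_n)$ in place of $(T_1,w_n)$ gives $T_2u=T_3u=u$. Hence $u\in\omega$.

*The point $u$ equals $x^*$.* Since $u\in\omega$, the whole sequence $d(x_n,u)$ converges. Therefore
$$
R(u)=r(u)\le r(x^*)\le R(x^*),
$$
and (2.3), applied to $R$, gives $u=x^*$. ∎

**Remark 3.1.** The condition $w_n\in C$ is part of the existence of the sequence (3.1), both here and in [15]. It is automatic when $C=X$, but not in general. For example, take $X=\mathbb R^2$, $C=\mathbb R\times\{0\}$, each $T_i$ the identity, $f(s,t)=(s-t)^2$, $\lambda_1=1/2$ and $x_1=(1,0)$. Then $w_1=(2/3,1/3)\notin C$.

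If the minimum in (3.1) is taken over $C$ instead, the sequence always exists. Theorem 3.1 covers this version too: replace $f$ by the function $g$ from its proof, which leaves $\omega$ unchanged.

The choice $T_1=T_2=T_3$ gives [15, Corollary 3.1]. The Hilbert space case is as follows.

**Corollary 3.1** ([15, Corollary 3.2]). *If (H) holds and $X$ is a real Hilbert space, then $\{x_n\}$ converges weakly to $x^*\in\omega$.*

*Proof.* Fix $e\in X$, and suppose that $\langle x_n-x^*,e\rangle\to c$ along a subsequence with radius function $r$. For every real $t$,
$$
0\le r(x^*+te)^2-r(x^*)^2=t^2\|e\|^2-2tc.
$$
Hence $c=0$, and the bounded sequence $\langle x_n-x^*,e\rangle$ tends to $0$. ∎

We turn to strong convergence. Put $\rho=\lim_n d(x_n,x^*)=R(x^*)$, so that $x_n\to x^*$ exactly when $\rho=0$. For every $p\in\omega$ and every $n$, Lemma 3.1(1) gives $R(x^*)\le R(p)\le d(x_n,p)$. Consequently
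$$
\rho\le d(x_n,\omega)\qquad\text{for all }n. \tag{3.3}
$$

The first criterion is familiar for Fejér monotone sequences (see [4, Proposition 3.3]). Here it needs no Cauchy sequence argument.

**Theorem 3.2** ([15, Theorem 3.2]). *Under (H), the sequence $\{x_n\}$ converges strongly to a point of $\omega$ if and only if $\liminf_n d(x_n,\omega)=0$.*

*Proof.* Necessity is clear. Conversely, the condition and (3.3) force $\rho=0$. ∎

For the other two criteria, let $\mathcal S=\{T_1,T_2,T_3,J_\lambda\}$. We have $x_n\in C$ for $n\ge2$, and
$$
d(x_n,Sx_n)\to0\qquad(S\in\mathcal S). \tag{3.4}
$$
Indeed, $d(x_n,T_1x_n)\le d(x_n,T_1w_n)+d(w_n,x_n)\to0$. The same estimate works for $T_2$ and $T_3$ with $z_n$ and $y_n$. For $J_\lambda$, inequality (2.2) with $y=w_n$ gives
$$
d^2(x_n,J_\lambda x_n)\le2\lambda f(w_n)+d^2(w_n,x_n)\to0.
$$

The common fixed point set of $\mathcal S$ is $\omega$. To see this, use (2.2) with $g=2\lambda f$. If $J_\lambda x=x$, it reduces to $f(x)\le f(y)$ for all $y$. If $f(x)=0$, the choice $y=x$ gives $J_\lambda x=x$.

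Accordingly, $\mathcal S$ satisfies *condition* $(\Omega)$ if there is a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that
$$
\max_{S\in\mathcal S}d(x,Sx)\ge\theta(d(x,\omega))\qquad(x\in C).
$$

**Theorem 3.3** ([15, Theorem 3.3]). *If (H) holds and $\mathcal S$ satisfies condition $(\Omega)$, then $\{x_n\}$ converges strongly to $x^*\in\omega$.*

*Proof.* By (3.3) and (3.4),
$$
\theta(\rho)\le\theta(d(x_n,\omega))\le\max_{S\in\mathcal S}d(x_n,Sx_n)\to0.
$$
Hence $\rho=0$. ∎

Call $S$ *semi-compact* if every sequence $\{u_n\}\subset C$ with $d(u_n,Su_n)\to0$ has a strongly convergent subsequence.

**Theorem 3.4** ([15, Theorem 3.4]). *If (H) holds and some member of $\mathcal S$ is semi-compact, then $\{x_n\}$ converges strongly to $x^*\in\omega$.*

*Proof.* By (3.4), some subsequence of $\{x_n\}$ converges strongly. Its limit is its asymptotic center, which is $x^*$ by Theorem 3.1. Hence $\rho=0$. ∎

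## 4. Numerical Example

The following example shows that (3.2) can be an equality at every step. Let $X=C=\mathbb C$ with the Euclidean metric, and let $T_1=T_2=T_3$ be multiplication by $i$. Let $f$ be $0$ on the real axis and $+\infty$ elsewhere, so that $\omega=\{0\}$. Choose $\lambda_n=\lambda=1$ and $\alpha_n=\beta_n=\gamma_n=a=b=1/2$.

If $x_n=s+it$, then
$$
w_n=s,\qquad z_n=\frac{1+i}{2}\,s,\qquad y_n=\frac i2\,s,\qquad x_{n+1}=\frac{-2+i}{4}\,s.
$$
It follows that $E_n=t^2+\tfrac{11}{16}s^2=|x_n|^2-|x_{n+1}|^2$. Starting from $x_1=1+i$, the first values are:

| $n$ | $x_n$ | $d^2(x_n,0)$ | $E_n$ |
|---|---|---|---|
| 1 | $1+i$ | $2$ | $27/16$ |
| 2 | $(-2+i)/4$ | $5/16$ | $15/64$ |
| 3 | $(2-i)/8$ | $5/64$ | $15/256$ |
| 4 | $(-2+i)/16$ | $5/256$ | $15/1024$ |

## 5. Conclusion

All four convergence theorems of [15] follow, under their original hypotheses, from Lemma 2.1 and inequality (3.2). The main saving comes from keeping the term $f(w_n)$ and comparing the asymptotic center with its proximal point in $C$. That one comparison shows both that the center lies in the domain of the mappings and that it minimizes $f$.
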